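\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}

\title{OPTIMAL SEQUENTIAL DETECTION IN\\ STATIONARY MULTI-STREAM DATA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many data streams are monitored, and at an unknown time a small fraction of them change.
Chan (2017) found the minimum detection delay, in three domains, for a mean shift in independent standard normal observations.
We remove the normality, the independence over time and the knowledge of the distributions.
We construct a stopping rule that meets the average run length constraint whenever the streams are independent of one another and each is stationary.
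No mixing or moment condition is needed for this.
For a class of processes containing all i.i.d.\ sequences and all hidden Markov models with positive transition matrices,
the rule has, to first order and in all three domains, the delay of the best rule that knows the model.
The constants are given by R\'enyi and Kullback--Leibler divergence rates.
The same rule is optimal for a mean shift in Gaussian noise with short or long memory,
and under long memory the delay grows at different rates.
Some pre-change data are unavoidable when the model is unknown.
For i.i.d.\ data in the first two domains, one observation per stream is enough.
\end{abstract}

\section{Introduction}

Suppose that $N$ data streams are monitored in parallel, and write $X_{nt}$ for the reading of stream $n$ at time $t$.
From an unknown time $\nu$ onwards, the streams in an unknown set $\cN$ behave differently.
An alarm should follow soon after $\nu$.
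If there is no change its expected time, the average run length (ARL), has to be at least $\gamma$.
Our concern is the smallest possible delay when $N$ is large and $\cN$ is sparse.

Mei \cite{Mei} adds up the CUSUM statistics of the streams.
Xie and Siegmund \cite{XS} use a mixture likelihood ratio that discounts streams with little evidence of change.
Chan \cite{Chan} supplies the optimality theory as $N\to\infty$.
He considers a mean shift in independent N(0,1) observations, with $\log\gamma\sim N^\zeta$ and about $N^{1-\beta}$ affected streams.
The minimum delay tends to 1 if $\beta<\frac{1-\zeta}2$,
is asymptotic to an explicit multiple of $\log N$ if $\frac{1-\zeta}2<\beta<1-\zeta$,
and is $N^{\beta+\zeta-1+o(1)}$ if $\beta>1-\zeta$.
The multiple generalizes the sparse mixture boundary of Ingster \cite{Ing} and Donoho and Jin \cite{DJ}.

Huang \cite{Huang} gives the leading constant in the third domain.
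Gong, Kipnis and Xie \cite{GKX} let the variance change too, and analyze higher criticism over a short horizon.
Chen, Wang and Samworth \cite{CWS} obtain delay bounds that adapt to the sparsity of a general normal mean shift.
These rules are calibrated to independent observations with a known pre-change distribution.
The assumption is a serious one, because an error in the null model is repeated $N$ times.
We shall see that any fixed positive lag-one correlation makes the rule of \cite{Chan} stop almost at once.

Serial dependence is treated by Lai \cite{Lai} and Fuh \cite{Fuh} in models of fixed dimension with a known pre-change law.
G\"osmann et al.\ \cite{GSHD} control the asymptotic level of a high-dimensional monitoring scheme under weak dependence.
Unknown distributions are treated by Bhattacharyya and Ramdas \cite{BR} and Saha and Ramdas \cite{SR} for a single stream,
and by Stoepker et al.\ \cite{SCAH,SCA} in fixed-sample tests on many streams of independent observations.
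We know of no earlier determination of the minimum delay for serially dependent streams as $N\to\infty$, even in a known model.

Here we find that delay, and attain it with a rule whose only inputs are $N$ and $\gamma$
and whose false alarm guarantee asks nothing of a stream except stationarity.
Section 2 gives the lower bounds, which apply to rules that know the model.
Section 3 introduces the rule and states its optimality.
The rule looks for a pattern that is present now, in unusually many streams, and was absent earlier from the same streams.
Section 4 deals with Gaussian noise, including long memory.
Theorems \ref{thm1}--\ref{thm3} are proved in Sections 5--7.
Appendix A shows that two features of our result in the third domain cannot be avoided,
and Appendix B treats a random number of affected streams.

\section{Detection delay lower bound}

Let $F$ be the law of a stationary real sequence $(Y_t)_{t\in\mathbb Z}$.
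Let $Q$ be a second law that agrees with $F$ on the past $Y^-=(Y_t)_{t\le0}$.
The streams are independent of one another and are observed at times $t\ge1$.
Under $P_\infty$ each has law $F$.
Under $P_\nu=P_{\nu,\cN}$ the sequence $(X_{n,\nu-1+t})_{t\in\mathbb Z}$ has law $Q$ if $n\in\cN$, and law $F$ otherwise.

We fix $\#\cN=m$, write $p=m/N$, and measure a stopping rule $T$ by
\begin{equation}\label{D}
D_K(T)=\sup_{\nu\ge K}\ \max_{\#\cN=m}E_{\nu,\cN}(T-\nu+1\mid T\ge\nu),
\end{equation}
the supremum being over those $\nu$ with $P_\infty\{T\ge\nu\}>0$.
For $K=1$ this is the criterion of Pollak \cite{Pol}.
An initial period $K>1$ is also used in \cite[Theorem 3]{Chan}.
The laws $F$ and $Q$ are fixed, and we assume throughout that as $N\to\infty$,
\begin{equation}\label{reg}
m=N^{1-\beta+o(1)},\qquad \log\gamma=N^{\zeta+o(1)},\qquad \gamma\ge N,\qquad 1\le K\le\gamma/2,
\end{equation}
where $0<\beta<1$ and $\zeta\ge0$.

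For a constant $C\ge1$, write $P\approx P'$ if $C^{-1}P'\le P\le CP'$.
Our first class of models is defined by the following condition.

\medskip\noindent
(M) There are a stationary law $G\ne F$ and a constant $C$ such that almost surely, as laws of $(Y_t)_{t\ge1}$,
$$F(\cdot\mid Y^-)\approx F,\qquad G(\cdot\mid Y^-)\approx G,\qquad Q(\cdot\mid Y^-)\approx G.$$

By the \emph{i.i.d.\ case} we mean independent observations whose common distribution changes to any other distribution.
Here (M) holds with $C=1$.
It also holds for a change between two finite-state hidden Markov models with positive transition matrices and arbitrary emission distributions,
because given the past each hidden state has probability bounded away from zero.

Let $F_k$ and $G_k$ be the laws of $(Y_1,\ldots,Y_k)$, and let $L_k\in[0,\infty]$ be the likelihood ratio of $G_k$ to $F_k$.
For $E\subset\R^k$ we abbreviate $F_k(E)$ to $F(E)$, and likewise for $G$.
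For $1<\theta\le2$ put
$$\psi_k(\theta)=\log E_GL_k^{\theta-1},\qquad
\psi(\theta)=\lim_{k\to\infty}\frac{\psi_k(\theta)}k,\qquad
I=\lim_{k\to\infty}\frac{E_G\log L_k}k,$$
and put $\psi_k(1)=\psi(1)=0$.
By Lemma \ref{rates} below the two limits exist in $(0,\infty]$ under (M).
With $1/\infty=0$, define
\begin{equation}\label{rho}
\rho=\sup_{1<\theta\le2}\frac{(\theta\beta+\zeta-1)^+}{\psi(\theta)},\qquad
x_N=\frac{\log\gamma}m+\log\frac Nm.
\end{equation}
Note that $x_N\sim m^{-1}\log\gamma$ when $\beta>1-\zeta$.

\begin{thm}\label{thm1}
Assume {\rm(M)}. Let $T$ be any stopping rule with $E_\infty T\ge\gamma$. It may depend on $F$, $Q$ and $m$.

{\rm(a)} If $\frac{1-\zeta}2\le\beta<1-\zeta$, then $\liminf D_K(T)/\log N\ge\rho$.

{\rm(b)} If $\beta>1-\zeta$, or if $\beta=1-\zeta$ and $\psi(\theta)<\infty$ for some $\theta>1$, then
$$\liminf D_K(T)/x_N\ge1/I.$$
\end{thm}

For a shift from N(0,1) to N($\mu$,1) we have $\psi(\theta)=\theta(\theta-1)\mu^2/2$ and $I=\mu^2/2$.
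Then $\rho=2\mu^{-2}\rho_0$, where
\begin{equation}\label{rho0}
\rho_0=\sup_{1<\theta\le2}\Big(\frac{1-\zeta}\theta-\frac{1-\zeta-\beta}{\theta-1}\Big)=
\begin{cases}
\beta-\frac{1-\zeta}2,&\frac{1-\zeta}2\le\beta\le\frac{3(1-\zeta)}4,\\[2pt]
(\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta})^2,&\frac{3(1-\zeta)}4<\beta<1-\zeta.
\end{cases}
\end{equation}
This is the constant of \cite{Chan}.
Its two branches correspond to a maximum at $\theta=2$ and at an interior point.
Related variational formulas for fixed-sample sparse mixtures are due to Cai and Wu \cite{CW} and Kotekal \cite{Kot}.

The theorem also covers changes that leave the marginal distribution intact.
If fair coin tosses turn into a chain that repeats its last value with probability $s\in(0,1)$, $s\ne\frac12$,
then $\psi(\theta)=\log\{2^{\theta-1}[s^\theta+(1-s)^\theta]\}$.

\section{Optimal detection using recurrence scores}

A \emph{pattern} of length $w$ is a Borel set $E\subset\R^w$.
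Stream $n$ \emph{shows} $E$ at time $t$ if $(X_{n,t-w+1},\ldots,X_{nt})\in E$.
Given a lag $l\ge1$ and an integer $u\ge2$ with $t\ge w+(u-1)l$, call $t-l,\ldots,t-(u-1)l$ the \emph{reference times}.
The recurrence score is
\begin{equation}\label{Z}
Z_{nt}=\begin{cases}
u-1&\text{if stream $n$ shows $E$ at $t$ and at no reference time},\\
-1&\text{if it shows $E$ at some reference time but not at $t$},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
The argument behind the recurrence theorem of Kac \cite{Kac} shows that $Z_{nt}$ has nonpositive mean for every stationary stream.
When $u=2$ it is the paired difference of McNemar \cite{McN}.
We shall multiply the factors $1+qZ_{nt}$, as in two-sample testing by betting \cite{ShR}, with the product taken across streams.

A \emph{grid} on $\R^r$ is a product partition with finitely many rational cut points.
A \emph{grid set} is a union of its cells, and a \emph{grid function} takes a constant rational value on each cell.
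We use three kinds of families of patterns, each family being indexed by $j\ge1$.
\begin{enumerate}
\item For a grid function $h$ on $\R^r$, the sets
$E(h,j)=\{(y_1,\ldots,y_j)\in(\R^r)^j:\sum_ih(y_i)\ge0\}$.
Every grid set is of the form $E(h,1)$.
\item For a grid set $B$ and a grid function $h$, of any dimensions, the sets $B\times E(h,j)$.
\item For rationals $a_0,\ldots,a_r$, the sets
$\{(y_1,\ldots,y_r)\in(\R^j)^r:\sum_ia_i\bar y_i\ge a_0\}$,
where $\bar y_i$ is the average of the block $y_i$.
\end{enumerate}
There are countably many families, and we enumerate them once and for all.
A vector $\omega$ of five positive integers selects member $\omega_2$ of family $\omega_1$,
together with $l=\omega_3$, $u=2^{\omega_4}$ and $q=2^{-\omega_5}$.
The weights $\pi(\omega)=\prod_i[\omega_i(\omega_i+1)]^{-1}$ sum to 1.
Let
$$V_t(\omega)=\sum_{n=1}^N\log(1+qZ_{nt}),\qquad b_t=\log\{Nt[1+\log(2\gamma)]\},$$
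with $V_t(\omega)=0$ if $t$ is too small for (\ref{Z}) to be defined.
Our stopping rule is
\begin{equation}\label{TR}
T_R=\lceil2\gamma\rceil\wedge\inf\{t:V_t(\omega)\ge b_t-\log\pi(\omega)\text{ for some }\omega\}.
\end{equation}

\begin{thm}\label{thm2}
Let $N\ge2$. If the streams are independent and each is stationary, with laws that may differ from stream to stream, then
\begin{equation}\label{valid}
P\{T_R<2\gamma\}\le1/N,\qquad\text{and hence}\qquad ET_R\ge\gamma.
\end{equation}
In the model of Section 2 there is a constant $K_0$, depending only on $F$ and $Q$, such that the following hold.

{\rm(a)} Let $F$ and $Q$ give different laws to $(Y_t)_{t\le1}$.
If $\beta<\frac{1-\zeta}2$ and $K\ge K_0$, then $D_K(T_R)\to1$.

{\rm(b)} Under the conditions of Theorem {\rm\ref{thm1}(a)}, if $K\ge K_0$, then
$$D_K(T_R)/\log N\to\rho.$$

{\rm(c)} Under the conditions of Theorem {\rm\ref{thm1}(b)}, if $K\ge K_0x_N$, then
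$$D_K(T_R)/x_N\to1/I.$$
In the i.i.d.\ case, {\rm(a)} and {\rm(b)} hold for all $K\ge2$.
\end{thm}

{\sc Remarks}.
1. No rule satisfying (\ref{valid}) can cover $\nu=1$ in the i.i.d.\ case, since all the observed streams are then stationary.
For $\beta>1-\zeta$ an initial period of order $x_N$ is necessary, see Appendix A.

2. If $F$ is known, the data windows at the reference times can be replaced by independent simulations from $F$.
Then (b) and (c) hold with $K=1$, and so does (a) in the i.i.d.\ case.
This is checked at the end of Section 6.
The delays in Theorems 1 and 2 of \cite{Chan} are thus recovered as a special case.

3. The results are of first order, and when $\rho=0$ or $I=\infty$ they say only that the delay is $o(\log N)$ or $o(x_N)$.
Independence between streams is retained, and parts (a)--(c) concern streams with common laws.
We make no claim about computational cost or performance at moderate $N$.
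Restricting $\omega$ to a finite set preserves (\ref{valid}).

\medskip
To see what (\ref{valid}) protects against, let the streams be Gaussian with N(0,1) marginals and a fixed positive lag-one correlation.
The rule of \cite[Theorem 2]{Chan} sums $\log[1+p_0(\lambda e^{(z^+)^2/4}-1)]$ over standardized partial sums $z$.
Here $p_0\asymp(N^{-1}\log\gamma)^{1/2}$, and $\lambda$ makes the inner bracket have mean zero under N(0,1).
With a window of size 2 the variance of $z$ exceeds 1, so that mean becomes positive.
By truncation and the law of large numbers the sum is at least of order $(N\log\gamma)^{1/2}$,
while the threshold is $O(\log\gamma)$.
For $\zeta<1$ the rule therefore stops by time 2 with probability tending to one.

It may seem odd that one pre-change observation can stand in for knowledge of $F$.
In the i.i.d.\ case, consider a stream with a long stretch of data that resembles $G$.
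If the stream is stationary, such a stretch is as likely to start at time 1 as at time 2.
If it changed at $\nu=2$, the later start is more likely by a constant factor.
Comparing the two starting times thus costs only a constant factor in the evidence,
and this does not affect the coefficient of $\log N$ in the delay.

\section{Detection in Gaussian noise with long memory}

Condition (M) excludes even Gaussian autoregressions, so we treat Gaussian noise separately.
Let $F$ be Gaussian with covariances $(2\pi)^{-1}\int_{-\pi}^\pi e^{it\lambda}\varphi(\lambda)\,d\lambda$, where
\begin{equation}\label{spec}
\varphi(\lambda)=|1-e^{i\lambda}|^{-2d}\varphi_0(\lambda),\qquad 0\le d<\tfrac12,
\end{equation}
and $\varphi_0$ is positive and continuous on $[-\pi,\pi]$.
Let $Q$ be obtained by adding $\mu\ne0$ to $Y_t$ for all $t\ge1$.
Define
$$\kappa=\frac{\mu^2}{\varphi_0(0)\,(1-2d)\,\Gamma(1-d)^2}.$$
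The first domain is already covered by Theorem \ref{thm2}(a).

\begin{thm}\label{thm3}
Assume {\rm(\ref{spec})} and $K^{1-2d}/x_N\to\infty$.
Let $D_K^*$ be the infimum of $D_K(T)$ over all rules with $E_\infty T\ge\gamma$.
The following hold both for $D=D_K^*$ and for $D=D_K(T_R)$.

{\rm(a)} If $\frac{1-\zeta}2\le\beta<1-\zeta$, then $D^{1-2d}/\log N\to2\rho_0/\kappa$.

{\rm(b)} If $\beta\ge1-\zeta$, then $D^{1-2d}/x_N\to2/\kappa$.

\noindent
The conclusions are unchanged if an arbitrary constant is added to each stream.
\end{thm}

For $d=0$ the white noise delays are multiplied by the long-run variance $\varphi_0(0)$.
For $d>0$ the boundaries between the domains stay where they are,
but the delays are of order $(\log N)^{1/(1-2d)}$ and $(m^{-1}\log\gamma)^{1/(1-2d)}$ inside the second and third domains.
The rule $T_R$ attains them, with the best constants, without being given $\mu$, $d$, $\varphi_0$ or the baseline levels of the streams.

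\section{Proof of Theorem \ref{thm1}}

We begin with the consequences of (M).
They are familiar from the theory of quasi-Bernoulli measures, and part (c) is an analogue of a differentiability result of Heurteaux \cite{Heu}.

\begin{lem}\label{rates}
Assume {\rm(M)}.

{\rm(a)} The limit $I$ exists and is positive.
Under $G$, $k^{-1}\log L_k\to I$ almost surely, and in mean if $I<\infty$.

{\rm(b)} The limit $\psi(\theta)$ exists, $\psi(\theta)\ge(\theta-1)I$, and
$k\psi(\theta)-3\log C\le\psi_k(\theta)\le k\psi(\theta)+3\log C$.

{\rm(c)} If $\psi(\theta_0)<\infty$ for some $\theta_0>1$, then $\inf_{1<\theta\le2}\psi(\theta)/(\theta-1)=I$.
\end{lem}

\begin{proof}
By (M) and stationarity,
\begin{equation}\label{prod}
F_{j+k}\approx F_j\times F_k,\qquad G_{j+k}\approx G_j\times G_k.
\end{equation}
If $B$ is a shift-invariant event, then $G(A\cap B)\ge C^{-1}G(A)G(B)$ for all cylinders $A$, hence for all $A$.
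Taking $A=B^c$ shows that $G$ is ergodic, and so is $F$ in the same way.
Being distinct they are mutually singular, and therefore $E_G\log L_k\to\infty$.

By (\ref{prod}), $L_{j+k}$ is within a factor $C^2$ of $L_j(Y_1,\ldots,Y_j)L_k(Y_{j+1},\ldots,Y_{j+k})$.
Thus $2\log C-\log L_k$ is a stationary subadditive process under $G$, with integrable positive part.
Kingman's theorem \cite{King} gives the convergence in (a), with $I=\sup_k(E_G\log L_k-2\log C)/k>0$.

The same comparisons show that $\psi_{j+k}(\theta)$ is within $3\log C$ of $\psi_j(\theta)+\psi_k(\theta)$, or both are infinite.
Part (b) follows from Fekete's lemma and Jensen's inequality.

For (c) fix $s>0$.
The variables $L_k^{s/k}$ tend to $e^{sI}$ under $G$.
For large $k$ their second moments are at most $\exp\{2s\psi_k(\theta_0)/[k(\theta_0-1)]\}$ by Jensen's inequality, and so are bounded.
Hence $\psi_k(1+s/k)\to sI$.
By (b) the infimum in (c) lies between $I$ and $I+3s^{-1}\log C$, and we let $s\to\infty$.
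\end{proof}

The next lemma does not use (M).
Its first step, the choice of a window with few false alarms, follows Lai \cite{Lai} and Chan \cite{Chan}.
Suppose that given $Y^-$, the law of $(Y_1,\ldots,Y_k)$ under $Q$ has a density $W$ with respect to its law under $F$.
Let $\Psi_k(\theta)$ be the essential supremum of $\log E_Q(W^{\theta-1}\mid Y^-)$.

\begin{lem}\label{lower}
Let $k=k_N$ satisfy $\log k=o(\log\gamma)$, and assume one of the following.

{\rm(i)} $\limsup\Psi_k(\theta)/\log N<\theta\beta+\zeta-1$ for some $\theta\in(1,2]$.

{\rm(ii)} $\beta=1-\zeta$, and $\limsup\Psi_k(\theta)/x_N<\theta-1$ for some $\theta\in(1,2]$.

{\rm(iii)} $\beta>1-\zeta$, and for some $\delta\in(0,1)$, $E_Q\{[\log W-(1-\delta)x_N]^+\mid Y^-\}=o(x_N)$ uniformly in $Y^-$.

\noindent
Then $D_K(T)\ge[1+o(1)]k$ whenever $E_\infty T\ge\gamma$.
\end{lem}

\begin{proof}
There is $s\ge K$ with $P_\infty\{T\ge s\}>0$ and
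\begin{equation}\label{window}
P_\infty\{T<s+k\mid T\ge s\}\le2k/\gamma.
\end{equation}
Otherwise $E_\infty(T-K+1)^+\le k\sum_{j\ge0}(1-2k/\gamma)^j=\gamma/2$, which is incompatible with $E_\infty T\ge\gamma$ and $K\le\gamma/2$.

Let $\bar P$ be the average of $P_{s,\cN}$ over the sets $\cN$ of size $m$.
Condition on the values of all streams before time $s$, including the unobserved ones.
These have the same law under $\bar P$ and $P_\infty$ and are independent of $\cN$.
The conditional likelihood ratio of the data at times $s,\ldots,s+k-1$ is
$$\Lambda=\binom Nm^{-1}\sum_{\#A=m}\prod_{n\in A}W_n,$$
where $W_n$ is $W$ evaluated on stream $n$.
For $n\notin\cN$ it has conditional mean 1.
A uniformly chosen $A$ contains a given set $B$ with probability at most $p^{\#B}$.
So, given also $\cN$ and the affected streams, the mean of $\Lambda$ is at most
\begin{equation}\label{overlap}
\sum_{B\subset\cN}p^{\#B}\prod_{n\in B}W_n=\prod_{n\in\cN}(1+pW_n)
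\le\gamma^{1-\delta}\prod_{n\in\cN}(1+p'W_n),
\end{equation}
where $\delta\in(0,1)$ and $p'=p\gamma^{-(1-\delta)/m}\le\min(p,e^{-(1-\delta)x_N})$.

We claim that $\delta$ can be chosen so that, uniformly in $Y^-$,
\begin{equation}\label{small}
mE_Q[\log(1+p'W)\mid Y^-]=o(\log\gamma).
\end{equation}
Recall that $\log(1+y)\le y^{\theta-1}/(\theta-1)$ for $y\ge0$.
Under (i) the left side of (\ref{small}) is thus at most $N^{1-\theta\beta+o(1)}e^{\Psi_k(\theta)}$, and any $\delta$ will do.
Under (ii) choose $\delta$ with $\Psi_k(\theta)\le(1-2\delta)(\theta-1)x_N$ for large $N$.
The left side is then $O(me^{-\delta(\theta-1)x_N})$, while $m=N^{o(1)}\log\gamma$ and $x_N\ge[\beta+o(1)]\log N$.
Under (iii) use $\log(1+y)\le\log2+(\log y)^+$, with $x_N\to\infty$ and $mx_N\sim\log\gamma$.

By (\ref{overlap}), (\ref{small}) and two applications of Markov's inequality,
the conditional probability that $\Lambda>\gamma^{1-\delta/2}$ tends to zero uniformly in the past.
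A change of measure and (\ref{window}) give
$$\bar P\{T<s+k\mid T\ge s\}\le o(1)+\gamma^{1-\delta/2}\cdot2k/\gamma\to0.$$
The lemma follows because the maximum over $\cN$ is at least the average.
\end{proof}

We now prove Theorem \ref{thm1}.
If $I=\infty$ then $\rho=0$ and both bounds are trivial, so let $I<\infty$.
Then $G_k\ll F_k$, and (M) shows that $W$ exists and $W\le C^2L_k$.
By (M) and Lemma \ref{rates}(b), $\Psi_k(\theta)\le k\psi(\theta)+6\log C$.

For (a) take $k=\lfloor c\log N\rfloor$ with $0<c<\rho$.
Condition (i) holds by the definition of $\rho$, and we let $c\uparrow\rho$.

For (b) take $k=\lfloor(1-\delta)x_N/I\rfloor$.
If $\beta=1-\zeta$, condition (ii) holds by Lemma \ref{rates}(c).
If $\beta>1-\zeta$, the expectation in (iii) is at most $2\log C+CE_G|\log L_k-kI|=o(k)$.
Letting $\delta\downarrow0$ completes the proof. \qed

\section{Proof of Theorem \ref{thm2}}

The false alarm guarantee rests on the following lemma.

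\begin{lem}\label{kac}
If stream $n$ is stationary, then $EZ_{nt}\le0$.
\end{lem}

\begin{proof}
List the reference times and $t$ in increasing order.
Let $a_i$ be the probability that, among these $u$ times, the pattern is first shown at the $i$th.
Dropping the requirement at the first time and shifting by $l$ gives $a_{i+1}\le a_i$.
The pattern is shown at $t$ with probability $a_1$, and at one or more of the $u$ times with probability $a_1+\cdots+a_u$.
Therefore
$$P\{Z_{nt}=-1\}=a_2+\cdots+a_u\ge(u-1)a_u=(u-1)P\{Z_{nt}=u-1\}.\qedhere$$
\end{proof}

Independence of the streams now gives $Ee^{V_t(\omega)}\le1$.
By Markov's inequality,
$$P\{T_R<2\gamma\}\le\sum_{t<2\gamma}\sum_\omega\pi(\omega)e^{-b_t}\le1/N,$$
which is (\ref{valid}).

By Theorem \ref{thm1} and $D_K\ge1$, only upper bounds on the delay remain to be proved.
The relevant change-points are $\nu\le\lceil2\gamma\rceil$, and for these $P_\nu\{T_R\ge\nu\}\ge\frac12$ by (\ref{valid}).
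Since $T_R\le3\gamma$, for any $k$ and $k'$,
\begin{equation}\label{delay}
E_\nu(T_R-\nu+1\mid T_R\ge\nu)\le k+2k'P_\nu\{T_R\ge\nu+k\}+6\gamma P_\nu\{T_R\ge\nu+k'\}.
\end{equation}

Lemmas \ref{two} and \ref{many} bound these probabilities, and neither uses (M).
In both, $t=\nu+k-1$, the pattern $E$ belongs to a family not depending on $N$, and its length $w$ and the lag are at most $N^{O(1)}$.
We may assume that $t<2\gamma$, as otherwise $T_R\le t$.
The coordinates of the $\omega$ that we use are at most $N^{O(1)}$, so
\begin{equation}\label{thr}
b_t-\log\pi(\omega)=\log t+O(\log N).
\end{equation}
All estimates are uniform in $\nu$ and $\cN$.

\begin{lem}\label{two}
Let $u=2$, $t\ge w+l$ and $F(E)\le f\le1$.
Suppose that $E_\nu Z_{nt}\ge cg$ and $E_\nu|Z_{nt}|\le g/c$ for $n\in\cN$, where $g>0$ and $c\in(0,1]$ is fixed.
Put
$$\Delta=\frac{(mg)^2}{mg+Nf}.$$
If $\Delta/\log\gamma\to\infty$, then $P_\nu\{T_R\ge\nu+k\}=o(1/\gamma)$, and the left side of {\rm(\ref{delay})} is at most $k+o(1)$.
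\end{lem}

\begin{proof}
Here $Z_{nt}$ is a difference of two indicators.
For $n\notin\cN$ it has mean zero and second moment at most $2f$.
Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-\frac12$,
$$E_\nu e^{-V_t(\omega)}\le\exp\{-qcmg+4q^2(mg+Nf)/c\}.$$
Choose $q=2^{-\omega_5}$ in $(q_0/2,q_0]$, where $q_0=c^2mg/[8(mg+Nf)]$.
As $mg\ge\Delta\ge1$ for large $N$, we have $\omega_5=O(\log N)$.
The exponent is at most $-qcmg/2\le-c^3\Delta/32$.
The threshold (\ref{thr}) is $O(\log\gamma)$, so Markov's inequality gives the first claim.
The second follows because the conditional delay is at most $k+6\gamma P_\nu\{T_R\ge\nu+k\}$.
\end{proof}

The next lemma identifies the values of $f$ and $g$ to aim for.

\begin{lem}\label{tilt}
Let $\chi$ be differentiable on $[1,2]$, and let $1-\theta\beta+\chi(\theta)$ attain its minimum $A$ over $[1,2]$ at $\theta$.
Put $\lambda=\chi'(\theta)$ and $v=\chi(\theta)-\theta\lambda$.
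If $\epsilon\ge0$, $f\le N^{v+\epsilon+o(1)}$ and $g\ge N^{v+\lambda-\epsilon+o(1)}$, then $\Delta\ge N^{A-3\epsilon+o(1)}$.
\end{lem}

\begin{proof}
We have $2\Delta\ge\min\{mg,(mg)^2/(Nf)\}$.
The two terms are at least $N^{1+v+i(\lambda-\beta)-3\epsilon+o(1)}$, with $i=1$ and $i=2$ respectively.
Now $A=1+v+\theta(\lambda-\beta)$, and $(i-\theta)(\lambda-\beta)\ge0$ because $\theta$ is a minimizer.
\end{proof}

With $u=2$ a stream contributes at most a constant to $V_t$.
In the third domain this is too little for late change-points, and we draw on the longer history that they come with.

\begin{lem}\label{many}
Fix $\delta\in(0,\frac18]$ and $c>0$, and let $k\le w\le\nu/2$.
Suppose that $F(E)\le e^{-(1+2\delta+c)x_N}$,
and that an affected stream fails to show $E$ at time $t$ with probability at most $e^{-cx_N}$.
Then
$$P_\nu\{T_R\ge\nu+k\}\le\gamma^{-c\delta/3+o(1)}.$$
\end{lem}

\begin{proof}
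Take $l=w$ and $q=\frac12$.
Let $u$ be the largest power of 2 not exceeding $\min\{t/w,\ pe^{(1+2\delta)x_N}\}$.
Then $u\ge2$ for large $N$, and all reference times precede $\nu$.

Call an unaffected stream \emph{bad} if it shows $E$ at $t$ or at a reference time, and an affected stream bad if $Z_{nt}\ne u-1$.
The number $S$ of bad streams is a sum of independent indicators, with
$$E_\nu S\le NuF(E)+me^{-cx_N}\le2me^{-cx_N}.$$
Since $x_N\to\infty$ and $mx_N\ge\log\gamma$, Chernoff's bound gives
$$P_\nu\{S\ge\delta m/3\}\le(6e^{1-cx_N}/\delta)^{\delta m/3}\le\gamma^{-c\delta/3+o(1)}.$$

Suppose that $S<\delta m/3$.
A bad stream contributes at least $-\log2\ge-2\log\frac{u+1}2$ to $V_t$.
Hence
\begin{equation}\label{gain}
V_t(\omega)\ge(m-3S)\log\tfrac{u+1}2\ge(1-\delta)m\log\tfrac{u+1}2.
\end{equation}
If $u>t/(2w)$, then $\log t\le2\log\frac{u+1}2+O(\log N)$, so (\ref{gain}) exceeds (\ref{thr}) because $m/\log N\to\infty$.
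Otherwise $u>pe^{(1+2\delta)x_N}/2$, and for large $N$,
$$V_t(\omega)\ge(1-\delta)(\log\gamma+2\delta mx_N-m\log4)\ge\log\gamma+\delta mx_N/2.$$
This also exceeds (\ref{thr}), as $t<2\gamma$.
In both cases $T_R\le t$.
\end{proof}

It remains to find suitable patterns in each domain.
We use the fact that the grid sets in $\R^r$ form an algebra generating the Borel sets.

\medskip
Case (a): $\beta<\frac{1-\zeta}2$.
For some $r$ there is a grid set $E\subset\R^r$ with $Q\{(Y_{2-r},\ldots,Y_1)\in E\}>F(E)$.
For $\nu\ge r+1$ apply Lemma \ref{two} with $k=l=1$ and $f=g=1$.
Here $\Delta=N^{1-2\beta+o(1)}$ and $1-2\beta>\zeta$, so the delay is $1+o(1)$.
In the i.i.d.\ case we can take $r=1$.

\medskip
Case (b): $\frac{1-\zeta}2\le\beta<1-\zeta$.
By Lemma \ref{rates}(b), $\rho\le\beta/I<\infty$.
Fix $c>\rho$.
We first find a pattern $E=E(h,j)$, of length at most $c\log N+O(1)$, such that
\begin{equation}\label{aim}
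\liminf\frac{\log\Delta}{\log N}>\zeta\qquad\text{for }f=F(E),\ g=G(E).
\end{equation}
If some grid set has $F(E)=0<G(E)$ it will do, since then $\Delta=mg$.
Assume that there is none.

There is $\epsilon>0$ with $1-\theta\beta+c\psi(\theta)>\zeta+4\epsilon$ on $[1,2]$.
Near $\theta=1$ this is because $\beta<1-\zeta$.
Elsewhere the left side exceeds $\zeta$ by at least $(c-\rho)\psi(\theta)\ge(c-\rho)(\theta-1)I$.
Choose $r$ so large that $a=c/r$ satisfies $3a\log C\le\epsilon$.
By Lemma \ref{rates}(b),
\begin{equation}\label{margin}
1-\theta\beta+a\psi_r(\theta)>\zeta+3\epsilon\qquad\text{for all }\theta\in[1,2].
\end{equation}

For a grid on $\R^r$ let $\bar L$ be the ratio of the cell probabilities under $G$ and $F$.
The function $\bar\psi(\theta)=\log E_G\bar L^{\theta-1}=\log E_F\bar L^\theta$ is finite and smooth.
Along refining grids that generate the Borel sets, $\bar L\to L_r$ almost surely under $G$ by martingale convergence.
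So $\bar\psi$ increases pointwise to $\psi_r$, by Jensen's inequality and Fatou's lemma.
The sets of $\theta$ on which (\ref{margin}) holds with $\bar\psi$ in place of $\psi_r$ are open, increasing, and cover $[1,2]$.
Hence one grid works for all $\theta$, and we fix it.

Let $\theta$, $A$, $\lambda$ and $v$ be as in Lemma \ref{tilt} for $\chi=a\bar\psi$, so that $A>\zeta+3\epsilon$.
Choose a grid function $h$ that is slightly larger than $\log\bar L-\bar\psi'(\theta)$ on the cells charged by $G$,
and very negative on the other cells, so that
$$\log E_Fe^{\theta h}\le\bar\psi(\theta)-\theta\bar\psi'(\theta)+\epsilon/(2a).$$
Let $j=\lceil a\log N\rceil$ and $E=E(h,j)$.
If the $j$ blocks were independent with law $F_r$, Markov's inequality would bound the probability of $E$ by $N^{v+\epsilon/2+o(1)}$.
If they were independent with law $G_r$, the lower bound in Cram\'er's theorem, applied to $\log\bar L$ at the point $\bar\psi'(\theta)$, would give probability at least
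$$\exp\{-j[(\theta-1)\bar\psi'(\theta)-\bar\psi(\theta)+o(1)]\}=N^{v+\lambda+o(1)}.$$
By (\ref{prod}) the true probabilities differ from those under independence by a factor of at most $C^j\le CN^{\epsilon/3}$.
Lemma \ref{tilt} now gives (\ref{aim}).

Next we attach a prefix to $E$.
As $F$ and $G$ are mutually singular, there is a grid set $B$ in some $\R^{r_0}$ with $G(B)>C^3F(B)$.
In the i.i.d.\ case $C=1$ and we can take $r_0=1$.
Use the pattern $B\times E$, with lag $r_0$ and with $k$ equal to the length of $B\times E$.
The score at $t=\nu+k-1$ is defined when $\nu\ge r_0+1$, and $F(B\times E)\le f$.

By (M) and (\ref{prod}), an affected stream shows $B\times E$ at time $t$ with probability between $C^{-2}G(B)g$ and $Cg$.
At time $t-r_0$ the factor $B$ is tested on pre-change data and the factor $E$ on the first post-change data.
The probability is then at most $CF(B)g$.
Thus
$$E_\nu Z_{nt}\ge[C^{-2}G(B)-CF(B)]\,g,\qquad E_\nu|Z_{nt}|\le2Cg.$$
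By Lemma \ref{two} and (\ref{aim}), $D_K(T_R)\le c\log N+O(1)$ for $K\ge r_0+1$.
Since $r_0$ does not depend on $c$, we may let $c\downarrow\rho$.

\medskip
Case (c): $\beta\ge1-\zeta$.
Put $I_0=\min(I,1)/2$, and fix $I'\in[I_0,I)$ and a rational $\delta\in(0,\frac18]$.
The set $\{L_r\ge2e^{rI'}\}$ has $F$-probability at most $e^{-rI'}/2$.
Its $G$-probability tends to 1 by Lemma \ref{rates}(a).
Approximating it, we find $r$ and a grid set $B\subset\R^r$ with
$$F(B)\le e^{-rI'},\qquad 2C\le e^{\delta rI'},\qquad 2C\,G(B^c)^\delta\le e^{-1}.$$
Let $h={\bf I}_B-1+\delta$, so that $E(h,j)$ requires at least $(1-\delta)j$ blocks to lie in $B$.
By (M), (\ref{prod}) and a union bound over sets of blocks,
\begin{align}
F(E(h,j))&\le(2C)^jF(B)^{(1-\delta)j}\le e^{-(1-2\delta)jrI'},\label{errF}\\
Q\{(Y_1,\ldots,Y_{jr})\notin E(h,j)\}&\le(2C)^jG(B^c)^{\delta j}\le e^{-j}.\label{errQ}
\end{align}
Take
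$$j=\Big\lceil\frac{(1+3\delta)x_N}{(1-2\delta)rI'}\Big\rceil,\qquad k=w=jr,$$
and note that $k\le2x_N/I_0$ for large $N$.
Lemma \ref{many} applies with a small $c>0$, so $P_\nu\{T_R\ge\nu+k\}\to0$ for $\nu\ge2k$.

Now repeat the construction with $I'=I_0$ and $\delta=\frac18$, and with $j$ a large multiple of $\lceil x_N\rceil$.
By (\ref{errF}) and (\ref{errQ}), Lemma \ref{many} then applies with $c=25$.
We obtain $k'\le Mx_N$, with $M$ depending only on the laws, such that $P_\nu\{T_R\ge\nu+k'\}=o(1/\gamma)$ for $\nu\ge2k'$.
By (\ref{delay}), if $K\ge2\max(M,2/I_0)x_N$ then
$$\limsup\frac{D_K(T_R)}{x_N}\le\frac{1+3\delta}{(1-2\delta)I'}.$$
Letting $\delta\downarrow0$ and $I'\uparrow I$ completes the proof of Theorem \ref{thm2}. \qed

\medskip
Finally we check Remark 2.
With simulated reference windows the score is defined for all $t\ge w$.
Under $P_\infty$ the $u$ indicators are i.i.d., so Lemma \ref{kac} still holds.
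Case (a) is unchanged and, when $r=1$, now allows $\nu=1$.
In Case (b) use $E$ without the prefix.
By (\ref{aim}) and $m^2/N\le N^{\zeta+o(1)}$ we have $f=o(g)$,
so Lemma \ref{two} applies with $E_\nu Z_{nt}\ge g/C-f$ and $E_\nu|Z_{nt}|\le Cg+f$.
In Lemma \ref{many} drop the restrictions $u\le t/w$ and $w\le\nu/2$.

\section{Proof of Theorem \ref{thm3}}

We first apply Lemma \ref{lower}.
Given $Y^-$, the vector $(Y_1,\ldots,Y_k)$ is normal under $F$ with a nonrandom covariance matrix $\Sigma_k$.
This matrix is nonsingular because $\varphi$ is bounded below.
Under $Q$ the conditional mean is shifted by $\mu{\bf 1}$.
Hence, whatever the past, $\log W\sim{\rm N}(J_k/2,J_k)$ under $Q$, and $\Psi_k(\theta)=\theta(\theta-1)J_k/2$, where
\begin{equation}\label{Jk}
J_k=\mu^2{\bf 1}'\Sigma_k^{-1}{\bf 1}=\sup_a\frac{(\mu\sum_{t=1}^ka_t)^2}{\Var(\sum_{t\le k}a_tY_t)}.
\end{equation}
The supremum is over nonzero finitely supported sequences $(a_t)_{t\le k}$.

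\begin{lem}\label{Jup}
$J_k\le[\kappa+o(1)]k^{1-2d}$ as $k\to\infty$.
\end{lem}

\begin{proof}
Write $(1-z)^{d-1}=\sum_jc_jz^j$.
The $c_j$ are nonincreasing, with $c_0=1$ and $c_j\sim j^{-d}/\Gamma(1-d)$.
Let $H_k(z)=\sum_{j<k}c_jz^j$.
The function $z(1-z)^{-d}H_k(z)$ has square summable coefficients, which equal 1 for $1\le t\le k$ and 0 for $t\le0$.
By Parseval's identity and the Cauchy--Schwarz inequality,
$$\Big(\sum_{t=1}^ka_t\Big)^2\le\Var\Big(\sum_{t\le k}a_tY_t\Big)\cdot
\frac1{2\pi}\int_{-\pi}^\pi\frac{|H_k(e^{i\lambda})|^2}{\varphi_0(\lambda)}\,d\lambda.$$
Summation by parts gives $|H_k(e^{i\lambda})|\le2/|1-e^{i\lambda}|$, whereas
$$\frac1{2\pi}\int_{-\pi}^\pi|H_k(e^{i\lambda})|^2d\lambda=\sum_{j<k}c_j^2\sim\frac{k^{1-2d}}{(1-2d)\Gamma(1-d)^2}\to\infty.$$
The integral therefore concentrates at $\lambda=0$, where $\varphi_0$ is continuous.
\end{proof}

For the lower bound in (a) take $\kappa k^{1-2d}\sim2c\log N$ with $0<c<\rho_0$.
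Condition (i) of Lemma \ref{lower} holds by (\ref{rho0}), in which the bracket equals $(\theta\beta+\zeta-1)/[\theta(\theta-1)]$.
For (b) take $\kappa k^{1-2d}\sim2(1-2\delta)x_N$ with $\delta>0$ small, so that $J_k/2\le(1-\delta)x_N$ for large $N$.
If $\beta=1-\zeta$, condition (ii) holds for $\theta$ close to 1.
If $\beta>1-\zeta$, condition (iii) holds because $E_Q|\log W-J_k/2|\le\sqrt{J_k}$.
Letting $c\uparrow\rho_0$ and $\delta\downarrow0$ gives the lower bounds for $D_K^*$, and hence for $D_K(T_R)$.

For the upper bounds we show that weights of a fixed shape come close to the bound in Lemma \ref{Jup}.

\begin{lem}\label{Jlow}
Let $0<\kappa_1<\kappa$.
There is a step function $\alpha$, with rational values and bounded support in $(-\infty,1]$,
that is constant on the intervals $(\frac{i-1}R,\frac iR]$ for some integer $R$ and has the following properties.
Its integral is zero, $\tau:=\mu\int_0^1\alpha$ is positive, and for some $\kappa'>\kappa_1$ the averages
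$U_k=k^{-1}\sum_t\alpha(t/k)Y_t$ satisfy
$$J_k':=\tau^2/\Var U_k\sim\kappa'k^{1-2d}\qquad\text{as $k\to\infty$ through multiples of $R$}.$$
\end{lem}

\begin{proof}
For $\alpha\in L^1(\R)\cap L^2(\R)$ let $\hat\alpha(\lambda)=\int\alpha(s)e^{i\lambda s}ds$ and
$$\|\alpha\|_*^2=\frac1{2\pi}\int_\R|\hat\alpha(\lambda)|^2|\lambda|^{-2d}d\lambda.$$
Splitting the integral at $|\lambda|=1$ shows that $\|\alpha\|_*=O(\|\alpha\|_1+\|\alpha\|_2)$.
For a step function of the stated form and $k$ a multiple of $R$,
$$\Var U_k=\frac1{2\pi}\int_{-\pi}^\pi|\hat\alpha(k\lambda)|^2\frac{\lambda^2\varphi(\lambda)}{|1-e^{i\lambda}|^2}\,d\lambda
\sim\varphi_0(0)\|\alpha\|_*^2\,k^{2d-1},$$
by rescaling $\lambda$ and dominated convergence.
So we have to bring the ratio $(\int_0^1\alpha)^2/\|\alpha\|_*^2$ arbitrarily close to $[(1-2d)\Gamma(1-d)^2]^{-1}$.

We first do so among all $\alpha\in L^1\cap L^2$ that vanish on $(1,\infty)$.
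If $d=0$ take $\alpha={\bf I}_{(0,1]}$.
If $d>0$ let $\eta$ be smooth with compact support in $(0,1)$, and take its Marchaud fractional derivative
$$\alpha(s)=\frac d{\Gamma(1-d)}\int_0^\infty[\eta(s)-\eta(s+y)]\,y^{-1-d}\,dy.$$
This vanishes for $s\ge1$, and lies in $L^1\cap L^2$ by Minkowski's inequality.
Recall that
$$\frac d{\Gamma(1-d)}\int_0^\infty(1-e^{-zy})y^{-1-d}dy=z^d\qquad\text{for }{\rm Re}\,z\ge0.$$
Fubini's theorem gives $|\hat\alpha(\lambda)|=|\lambda|^d|\hat\eta(\lambda)|$, and
$$\|\alpha\|_*=\|\eta\|_2,\qquad\int_0^1\alpha=\frac1{\Gamma(1-d)}\int_0^1\eta(s)s^{-d}ds.$$
The ratio approaches the required value as $\eta\to s^{-d}$ in $L^2(0,1)$.

Now approximate $\alpha$ in $L^1$ and $L^2$ by a rational step function with bounded support in $(-\infty,1]$.
To make its integral zero, subtract a rational multiple of $M^{-1}{\bf I}_{(-M,0]}$ with $M$ a large integer.
This leaves $\int_0^1\alpha$ unchanged and alters $\|\alpha\|_*$ by $O(M^{d-1/2})$.
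Finally change the sign of $\alpha$ if necessary.
\end{proof}

Take $\alpha$ from Lemma \ref{Jlow}, and let $\vartheta>0$ be such that $\vartheta\tau$ is rational.
The sets $E=\{U_k\ge\vartheta\tau\}$ form a family of patterns of the third kind, with $j=k/R$ and length $w$ a fixed multiple of $k$.
Below $k=O(x_N^{1/(1-2d)})=o(K)$, so $\nu\ge2w$ for large $N$.
The mean of $U_k$ is 0 under $F$ and $\tau$ under $Q$.
With $\bar\Phi$ the standard normal tail,
\begin{equation}\label{fg}
f:=F(E)=\bar\Phi\big(\vartheta\sqrt{J_k'}\big),\qquad
g:=Q\{U_k\ge\vartheta\tau\}=\bar\Phi\big((\vartheta-1)\sqrt{J_k'}\big).
\end{equation}

Case (a).
Fix $c>\rho_0$ and choose $k$ with $J_k'\sim2c\log N$.
In Lemma \ref{tilt} take $\chi(\theta)=c\theta(\theta-1)$.
Then $A>\zeta$, and at the minimizer $v=-c\theta^2$ and $v+\lambda=-c(\theta-1)^2$.
For $\vartheta>1$, (\ref{fg}) gives $f=N^{-c\vartheta^2+o(1)}$ and $g=N^{-c(\vartheta-1)^2+o(1)}$.
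Taking $\vartheta$ slightly larger than $\theta$, we get $\Delta/\log\gamma\to\infty$ and $f=o(g)$.
With lag $w$ the reference time precedes $\nu$, so an affected stream has $E_\nu Z_{nt}=g-f$ and $E_\nu|Z_{nt}|\le g+f$.
By Lemma \ref{two}, $D_K(T_R)\le k+o(1)$.
Let $c\downarrow\rho_0$ and $\kappa_1\uparrow\kappa$.

\medskip
Case (b).
Fix $\delta\in(0,\frac18]$ and $\vartheta\in(1-\delta,1)$.
By (\ref{fg}), $f\le e^{-\vartheta^2J_k'/2}$ and $1-g\le e^{-(1-\vartheta)^2J_k'/2}$.
Choose $k$ with $\vartheta^2J_k'/2\sim(1+4\delta)x_N$.
Lemma \ref{many} applies to $k$ with a small $c>0$, and to a large fixed multiple $k'$ of $k$ with $c>3/\delta$.
By (\ref{delay}), $D_K(T_R)\le[1+o(1)]k$.
Let $\delta\downarrow0$ and $\kappa_1\uparrow\kappa$.

\medskip
Adding a constant to a stream does not change $U_k$, since $\int\alpha=0$.
It does not change $D_K^*$ either, since a rule that knows the model can subtract it.
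This proves the last assertion of Theorem \ref{thm3}. \qed

\appendix
\section{The initial period and the rising threshold}

In the third domain Theorem \ref{thm2} asks for an initial period proportional to $x_N$,
and its proof uses the fact that $b_t$ is well below $\log\gamma$ for small $t$.
Neither can be dispensed with.
By a \emph{stationary null} we mean a law under which the streams are independent and each is stationary.

\begin{thm}\label{thm4}
Let $\beta>1-\zeta$.

{\rm(a)} Consider the i.i.d.\ case with $I<\infty$.
Suppose that $P\{T<\gamma\}\le\frac12$ under every stationary null.
If $K\le(1-\delta)x_N/I$ for a fixed $\delta\in(0,1)$, then $D_K(T)\ge\gamma^{\delta/2}/4$ for large $N$.

{\rm(b)} Suppose that $P\{T\le t\}\le t/\gamma$ for all $t$, under every stationary null.
Let $M=\lfloor\gamma^{1/(m+2)}\rfloor$, so that $\log M\sim x_N$.
Then $P_\nu\{T\le M\}\le1/M$ for all $F$, $Q$ and $\nu$.
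\end{thm}

\begin{proof}
(a) Let $\nu=\lfloor(1-\delta)x_N/I\rfloor$.
Let $P'$ be the stationary null in which the streams in $\cN$ have law $G$ and the others have law $F$.
On the observed data, $\log(dP'/dP_\nu)=\sum_{n\in\cN}\sum_{t<\nu}\log L_1(X_{nt})$.
Under $P'$ this is $[1-\delta+o_p(1)]\log\gamma$ by the law of large numbers.
Hence $P_\nu\{T\ge\gamma\}\ge[\frac12-o(1)]\gamma^{-1+\delta/2}$, and $D_K(T)\ge(\gamma-\nu)P_\nu\{T\ge\gamma\}$.

(b) Concatenate independent copies of the first $M$ observations of an affected stream under $P_\nu$,
and shift time by an independent uniform element of $\{0,\ldots,M-1\}$.
The resulting sequence is stationary.
Let $P'$ give this law to the streams in $\cN$ and the law $F$ to the others.
With probability $M^{-m}$ all the shifts are zero, and the data up to time $M$ then have their law under $P_\nu$.
So $P_\nu\{T\le M\}\le M^mP'\{T\le M\}\le M^{m+1}/\gamma\le1/M$.
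\end{proof}

Part (b) applies to the rule (\ref{TR}) with $b_t$ replaced by the constant $\log\gamma$.
Its delay at early change-points would be exponential in $x_N$.

\section{Detection delay under the Bernoulli setting}

In the main text of \cite{Chan} each stream is affected independently with probability $p=N^{-\beta+o(1)}$, and the delay is averaged over $\cN$.
For $\beta<1-\zeta$ our results carry over.
By Chernoff's bound,
$$P\{\#\cN\notin[Np/2,\,2Np]\}\le2e^{-Np/8}=o(1/\gamma).$$
As $T_R\le3\gamma$, this event contributes $o(1)$ to the delay of $T_R$.
The upper bounds hold along every sequence $m\in[Np/2,2Np]$, and hence uniformly over that range.
The lower bounds can be averaged over the same range, because in this domain $k$ and the time $s$ in (\ref{window}) do not depend on $m$.

For $\beta>1-\zeta$ the number of affected streams has to be fixed, as it is in (\ref{D}), in \cite{Huang} and in Appendix B of \cite{Chan}.
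Indeed $\cN$ is empty with probability $(1-p)^N$, so under the Bernoulli setting every rule with $E_\infty T\ge\gamma$ has
$$E_1T\ge(1-p)^N\gamma=\gamma^{1-o(1)}.$$
The polynomial delay in Theorem 2(c) of \cite{Chan} must therefore be read conditionally on $\#\cN$, and we have quoted it in that sense.

\begin{thebibliography}{99}
\small
\bibitem{BR} Bhattacharyya, S. and Ramdas, A. (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.
\bibitem{CW} Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory} {\bf 60} 2217--2232.
\bibitem{Chan} Chan, H. P. (2017). Optimal sequential detection in multi-stream data. \emph{Ann. Statist.} {\bf 45} 2736--2763. arXiv:1506.08504.
\bibitem{CWS} Chen, Y., Wang, T. and Samworth, R. J. (2022). High-dimensional, multiscale online changepoint detection. \emph{J. Roy. Statist. Soc. Ser. B} {\bf 84} 234--266.
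\bibitem{DJ} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} {\bf 32} 962--994.
\bibitem{Fuh} Fuh, C.-D. (2003). SPRT and CUSUM in hidden Markov models. \emph{Ann. Statist.} {\bf 31} 942--977.
\bibitem{GKX} Gong, T., Kipnis, A. and Xie, Y. (2024). Higher-criticism for sparse multi-stream change-point detection. arXiv:2409.15597.
\bibitem{GSHD} G\"osmann, J., Stoehr, C., Heiny, J. and Dette, H. (2022). Sequential change point detection in high dimensional time series. \emph{Electron. J. Stat.} {\bf 16} 3608--3671.
\bibitem{Heu} Heurteaux, Y. (1998). Estimations de la dimension inf\'erieure et de la dimension sup\'erieure des mesures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 34} 309--338.
\bibitem{Huang} Huang, J. (2023). Optimal sequential detection by sparsity likelihood. arXiv:2306.00343.
\bibitem{Ing} Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} {\bf 6} 47--69.
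\bibitem{Kac} Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.} {\bf 53} 1002--1010.
\bibitem{King} Kingman, J. F. C. (1973). Subadditive ergodic theory. \emph{Ann. Probab.} {\bf 1} 883--909.
\bibitem{Kot} Kotekal, S. (2021). Statistical limits of sparse mixture detection. arXiv:2104.02507.
\bibitem{Lai} Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory} {\bf 44} 2917--2929.
\bibitem{McN} McNemar, Q. (1947). Note on the sampling error of the difference between correlated proportions or percentages. \emph{Psychometrika} {\bf 12} 153--157.
\bibitem{Mei} Mei, Y. (2010). Efficient scalable schemes for monitoring a large number of data streams. \emph{Biometrika} {\bf 97} 419--433.
\bibitem{Pol} Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.} {\bf 13} 206--227.
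\bibitem{SR} Saha, A. and Ramdas, A. (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.
\bibitem{ShR} Shekhar, S. and Ramdas, A. (2024). Nonparametric two-sample testing by betting. \emph{IEEE Trans. Inform. Theory} {\bf 70} 1178--1203.
\bibitem{SCA} Stoepker, I. V., Castro, R. M. and Arias-Castro, E. (2023). Sparse anomaly detection across referentials: A rank-based higher criticism approach. arXiv:2312.04924.
\bibitem{SCAH} Stoepker, I. V., Castro, R. M., Arias-Castro, E. and van den Heuvel, E. (2020). Anomaly detection for a large number of streams: A permutation-based higher criticism approach. arXiv:2009.03117.
\bibitem{XS} Xie, Y. and Siegmund, D. (2013). Sequential multi-sensor change-point detection. \emph{Ann. Statist.} {\bf 41} 670--692.
\end{thebibliography}

\end{document}
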